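\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hd}{\hat\delta}

\title{A short proof of asymptotic normality under data-adaptive smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimator of Bibaut and van der Laan (2017) for a parameter that may fail to be pathwise differentiable. It is a one-step estimator of a smoothed parameter, with a smoothing level learned from the data. Their main theorem asserts that it is asymptotically normal around the unsmoothed target.

We give a short, self-contained proof, based on Chebyshev's inequality and the mean value theorem. One lemma replaces five, there is no case distinction, and no second derivative is used.

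The theorem is false as printed, because it omits the Lindeberg condition on which its proof relies. We show this with a kernel density estimator. We also prove that the condition is necessary as well as sufficient, so that adding it loses no case in which the conclusion is true.
\end{abstract}

\section{Introduction}

\subsection{Statistical formulation and estimation problem}

Let $O_1,\dots,O_n$ be independent draws from a distribution $P_0$ in a model $\mathcal M$. The target $\Psi(P_0)\in\mathbb R$ is approximated by pathwise differentiable parameters $\Psi_\delta$, $0<\delta\le\delta_0$, whose bias $b(\delta)\equiv\Psi_\delta(P_0)-\Psi(P_0)$ tends to zero with $\delta$. Write $Pf\equiv\int f\,dP$, let $D^*_\delta(P)$ be the canonical gradient of $\Psi_\delta$ at $P$, and define the remainder $R_\delta$ by
\begin{equation}\label{expansion}
\Psi_\delta(P)-\Psi_\delta(P_0)=-P_0D^*_\delta(P)+R_\delta(P,P_0).
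\end{equation}

\paragraph{Example: density at a point.} Let $\Psi(P)$ be the density of $P$ at $0$. For a kernel $K$, put $K_\delta(o)\equiv\delta^{-1}K(o/\delta)$ and $\Psi_\delta(P)\equiv PK_\delta$. Then $D^*_\delta(P)=K_\delta-PK_\delta$ and $R_\delta=0$.

\medskip

\citet{BvL}, hereafter BvL, select $\delta$ by fitting power laws to the standard deviation of the gradient, to its derivative, and to the derivative of the bias. They then undersmooth slightly. Their theorem 1, the asymptotic normality of the resulting estimator, is the subject of this article.

\subsection{Proposed method of proof}

The one-step decomposition, the use of slopes accurate to $o_P(1/\log n)$, and the conditioning on the training data are all taken from BvL. The simplification rests on two observations.

First, the two estimated derivatives need only be correct up to a factor $1+o_P(1)$. A difference quotient is a derivative at a nearby point, and a function equivalent to a power has equivalent values at nearby points. One argument therefore handles both derivatives, without a second order expansion.

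Second, the bias is negligible because of a single inequality between exponents, obtained by comparing the standard deviations at $\delta$ and $2\delta$. It holds whether or not the variance diverges.

\subsection{State of the art}

\paragraph{Inference for smoothed parameters.} The only earlier argument for the theorem that we know of is BvL's, which goes through their lemmas 1, 5, 6, 7 and 8. \citet{CNS} give a Berry--Esseen bound for debiased estimators of kernel-localized functionals at a given bandwidth. \citet{MW} show that lightly trimmed inverse probability weighted estimators can have non-Gaussian limits, a phenomenon related to our example in section \ref{vanishing}.

\paragraph{Estimation of unknown rates.} Estimating an exponent by a log-log slope, accurately enough to insert it in a limit theorem, is an idea found earlier in \citet{BPR}.

\paragraph{The Lindeberg condition.} For independent summands, sufficiency is due to \citet{Lindeberg} and necessity to \citet{Feller}. \citet{Bulinski} treats conditionally independent arrays. For sufficiency we use the textbook characteristic function estimate. For necessity we adapt the zero-bias approach of \citet{GR} and \citet{Goldstein} to mixtures.

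\subsection{Contributions and article organization}

We prove BvL's theorem 1 without their assumption \textbf{A3} and without their conditions on second derivatives. Apart from misprints, our statement makes explicit three requirements that their argument uses tacitly:
\begin{enumerate}
\item[(i)] the Lindeberg condition holds at the selected level;
\item[(ii)] the assumptions on the initial estimators apply at data-dependent levels;
\item[(iii)] the two pilot levels that define the slopes are well separated.
\end{enumerate}
The statement is false if any one of these is removed.

Section 2 defines the estimator. Sections 3.1 and 3.2 contain the entire proof of asymptotic normality, and section 3.3 draws a consequence for mean squared error. Section 4 checks (i) for kernel smoothing and gives the three counterexamples. Section 5 discusses the scope of the result. The appendix proves that (i) is necessary in general.

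\section{Estimator}

\subsection{Sample splitting and notations}

The data are divided into three blocks $S_1,S_2,S_3$, whose sizes are fixed positive fractions of $n$. Let $m\equiv|S_3|$, and let $P_{j,n}$ be the empirical distribution of $S_j$. The initial estimators $\widehat P_{1,n}$ and $\widehat P_{2,n}$ are computed from $S_1$ and $S_1\cup S_2$ respectively. Let $\mathcal G_n$ be the $\sigma$-field generated by $S_1\cup S_2$. For $i=1,2$, define
\begin{gather*}
f_{i,\delta}\equiv D^*_\delta(\widehat P_{i,n})-P_0D^*_\delta(\widehat P_{i,n}),\qquad
\sigma^2_{i,n}(\delta)\equiv P_0f_{i,\delta}^2,\\
R_{i,n}(\delta)\equiv R_\delta(\widehat P_{i,n},P_0),\qquad
\widehat\Psi_{i+1,n}(\delta)\equiv\Psi_\delta(\widehat P_{i,n})+P_{i+1,n}D^*_\delta(\widehat P_{i,n}).
\end{gather*}
By \eqref{expansion}, these one-step estimators satisfy
\begin{equation}\label{onestep}
\widehat\Psi_{i+1,n}(\delta)-\Psi(P_0)=P_{i+1,n}f_{i,\delta}+b(\delta)+R_{i,n}(\delta).
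\end{equation}
Let $f_{\infty,\delta}$ be the $L_2(P_0)$ limit of $f_{i,\delta}$ as $n\to\infty$. Put $\sigma^2(\delta)\equiv P_0f^2_{\infty,\delta}$ and $V(\delta)\equiv\Var_{P_0}(f^2_{\infty,\delta})$. We write $x_n\sim_Py_n$ when $x_n/y_n\xrightarrow{P}1$. Assumptions keep the labels they have in BvL.

\medskip

\textbf{A1}. There are nonzero constants $C_\sigma,C_{\sigma'},C_{b'},C_H$ and exponents $\beta>0$, $\gamma\ge0$, $\nu\in\mathbb R$, $\eta>0$ such that, as $\delta\to0$,
\[
\sigma(\delta)\sim C_\sigma\delta^{-\gamma},\quad
\sigma'(\delta)\sim C_{\sigma'}\delta^{\nu},\quad
b'(\delta)\sim C_{b'}\delta^{\beta-1},\quad
V(\delta)\sim C_H\delta^{-\eta}.
\]

\subsection{Estimator definition}

Choose deterministic pilot levels $d_1,d_2,d_3$, depending on $n$, with
\begin{equation}\label{pilots}
n^{-a}\le d_j\to0,\qquad \log n=O\big(|\log(d_2/d_1)|\big).
\end{equation}
Here $a>0$ is a small constant, specified in section 3.1. Three distinct small negative powers of $n$ will do. The second condition in \eqref{pilots} is requirement (iii).

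The \emph{fit} of a function $G$ is the pair $(\hat s,\hat c)$ given by
\[
\hat s\equiv\frac{\log|G(d_2)|-\log|G(d_1)|}{\log d_2-\log d_1},\qquad
\hat c\equiv|G(d_3)|\,d_3^{-\hat s}.
\]
Let $\Delta\equiv|S_2|^{-1/4}$ and $\nabla G(\delta)\equiv\{G(\delta+\Delta)-G(\delta)\}/\Delta$. Let $\hat\sigma^2(\delta)$ be the variance of $D^*_\delta(\widehat P_{1,n})$ under $P_{2,n}$. Define
\[
(-\hat\gamma,\widehat C_\sigma),\qquad(\hat\nu,\widehat C_{\sigma'}),\qquad(\hat\beta-1,\widehat C_{b'})
\]
to be the fits of $\hat\sigma$, $\nabla\hat\sigma$ and $\nabla\widehat\Psi_{2,n}$, in that order. For $\epsilon>0$, set
\[
\hat r\equiv\frac1{2\hat\beta-1+\hat\gamma-\hat\nu},\qquad
\widehat C\equiv\bigg(\frac{\widehat C_\sigma\widehat C_{\sigma'}\hat\beta}{\widehat C_{b'}^2}\bigg)^{\hat r},\qquad
\hd\equiv\widehat C\,m^{-\hat r-\epsilon}.
\]
The estimator of $\Psi(P_0)$ is $\widehat\Psi_{3,n}(\hd)$. The population versions of $\hat r$ and $\widehat C$ are
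\[
r_0\equiv(2\beta-1+\gamma-\nu)^{-1},\qquad C_0\equiv\big(C_\sigma|C_{\sigma'}|\beta/C_{b'}^2\big)^{r_0}.
\]
We take $0<r_0<\infty$ throughout. BvL's assumptions presuppose this, since they use $m^{-r_0}$ as a smoothing level.

\paragraph{Misprints and conventions.} Where BvL's displays conflict with their proofs, we follow the proofs. Their \textbf{A1} prints $\delta^\beta$ for $\delta^{\beta-1}$, and asks for $\nu\ge0$ although their density example has $\nu=-3/2$. Our \textbf{A1} includes the printed version, after renaming $\beta$. Their definitions omit the absolute values, the sign of $\hat\gamma$, the shift in $\hat\beta-1$, the square in $\widehat C$, and the index $\delta$ in the final plug-in term.

All quantities are taken to be measurable. An undefined expression, such as $\log0$, is given an arbitrary value. The proofs show that this occurs with probability tending to zero.

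\section{Asymptotic analysis}

\subsection{Asymptotic analysis of the smoothing parameter selector}

The next assumptions involve constants $r^+,k,\kappa>0$. Call a positive sequence $\delta_n$ \emph{slow} if $\delta_n\to0$ and $n^{r^+}\delta_n\to\infty$. The functions $\sigma_{1,n}$ and $R_{1,n}$ are assumed differentiable, and the following are required along every slow sequence.

\medskip

\textbf{A2}. Both $\sigma_{1,n}(\delta_n)-\sigma(\delta_n)$ and $\sigma'_{1,n}(\delta_n)-\sigma'(\delta_n)$ are $O_P(\delta_n^{-k}n^{-\kappa})$.

\smallskip

\textbf{A4}. $\Var_{P_0}(f^2_{1,\delta_n})\sim_PV(\delta_n)$.

\smallskip

\textbf{A5}. $R'_{1,n}(\delta_n)=O_P(\delta_n^{-k}n^{-\kappa})$.

\medskip

In \textbf{A2} and \textbf{A5} the sequence may depend on $S_1$. BvL also apply these two assumptions at random intermediate points, in their lemmas 6 and 7.\footnote{For \textbf{A2} they do so through its additional clause $\sigma''_{1,n}\sim\sigma''$. Together with their polynomial bound on $\sigma''$, that clause carries the bound on $\sigma'_{1,n}-\sigma'$ from a pilot $d$ to any point of $[d,d+\Delta]$. Either reading thus gives what we use.}

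Raising $k$ or lowering $\kappa$ weakens the assumptions, so we may suppose $k\ge\max(\gamma,\eta/2)$ and $\kappa\le1/4$. BvL ask that the pilots vanish slowly enough. It suffices that, in \eqref{pilots},
\begin{equation}\label{a}
a<\min\Big\{r^+,\ \frac14,\ \frac{\kappa}{k+\beta+|\nu|}\Big\}.
\end{equation}

\begin{lemma}\label{fits}
Under \textbf{A1}, \textbf{A2}, \textbf{A4} and \textbf{A5}, the errors $\hat\gamma-\gamma$, $\hat\nu-\nu$ and $\hat\beta-\beta$ are $o_P(1/\log n)$, and $(\widehat C_\sigma,\widehat C_{\sigma'},\widehat C_{b'})\xrightarrow{P}(C_\sigma,|C_{\sigma'}|,|C_{b'}|)$.
\end{lemma}

\begin{proof}
Let $d$ be one of the pilots. By \eqref{a}, $\Delta=o(d)$, and every sequence in $[d,d+\Delta]$ is slow and equivalent to $d$. Also by \eqref{a},
\begin{equation}\label{small}
d^{-k}n^{-\kappa}=o(d^s)\qquad\text{for }s\in\{-\gamma,\ \nu,\ \beta-1\}.
\end{equation}

Take $\delta\in\{d,d+\Delta\}$ and $f\equiv f_{1,\delta}$. By \textbf{A1}, \textbf{A2} and \eqref{small}, $\sigma_{1,n}(\delta)\sim_PC_\sigma d^{-\gamma}$. Chebyshev's inequality given $S_1$, with \textbf{A1} and \textbf{A4}, shows that
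\[
P_{2,n}f=O_P(d^{-\gamma}n^{-1/2}),\qquad(P_{2,n}-P_0)f^2=O_P(d^{-\eta/2}n^{-1/2}).
\]
Since $\hat\sigma^2(\delta)=P_{2,n}f^2-(P_{2,n}f)^2$, it follows that
\begin{equation}\label{sd}
|\hat\sigma(\delta)-\sigma_{1,n}(\delta)|\le\frac{|(P_{2,n}-P_0)f^2|+(P_{2,n}f)^2}{\sigma_{1,n}(\delta)}=O_P(d^{-k}n^{-1/2}).
\end{equation}
In particular, $\hat\sigma(d)\sim_PC_\sigma d^{-\gamma}$.

Now let $(\widehat F,F_n,F)$ be either of the triples
\[
(\hat\sigma,\ \sigma_{1,n},\ \sigma),\qquad(\widehat\Psi_{2,n}-\Psi(P_0),\ b+R_{1,n},\ b).
\]
By \eqref{sd} or \eqref{onestep}, $\widehat F-F_n=O_P(d^{-k}n^{-1/2})$ at both $d$ and $d+\Delta$. Divide by $\Delta\asymp n^{-1/4}$, apply the mean value theorem to $F_n$, and then use \textbf{A2} or \textbf{A5}. For some $\xi\in[d,d+\Delta]$ depending only on $S_1$, we get
\[
\nabla\widehat F(d)=F_n'(\xi)+O_P(d^{-k}n^{-1/4})=F'(\xi)+O_P(d^{-k}n^{-\kappa}).
\]
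As $\xi/d\to1$, \textbf{A1} and \eqref{small} give $\nabla\widehat F(d)\sim_PF'(d)$.

Thus each of the three fitted functions $G$ satisfies
\begin{equation}\label{logs}
\log|G(d_j)|=\log|C|+s\log d_j+o_P(1),\qquad j=1,2,3,
\end{equation}
where $C\delta^s$ is the corresponding power law in \textbf{A1}. Subtracting the equations for $j=1,2$ and using \eqref{pilots} gives $\hat s-s=o_P(1/\log n)$. The equation for $j=3$ then gives $\log\hat c-\log|C|=(s-\hat s)\log d_3+o_P(1)=o_P(1)$.
\end{proof}

\subsection{Asymptotic normality of the estimator}

Two further assumptions concern levels $\delta_n=m^{-r}$, with $r$ in an open neighborhood $\mathcal U$ of $r_0$.

\medskip

\textbf{A6}. $\sigma_{2,n}(\delta_n)\sim_P\sigma(\delta_n)$.

\smallskip

\textbf{A7}. $R_{2,n}(\delta_n)=o_P\big(m^{-1/2}\sigma(\delta_n)+|b(\delta_n)|\big)$.

\medskip

In accordance with (ii), $r$ may be a $\mathcal G_n$-measurable exponent that converges in probability to a point of $\mathcal U$. Uniformity in $r$ is sufficient for this. Like BvL, we apply \textbf{A6} and \textbf{A7} only at $\delta_n=\hd$.

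Define the standardized gradient and its Lindeberg functional by
\[
u_n\equiv\frac{f_{2,\hd}}{\sigma_{2,n}(\hd)},\qquad
L_n\equiv P_0\Big[u_n^2\min\Big(1,\frac{|u_n|}{\sqrt m}\Big)\Big]\in[0,1].
\]
Where $u_n$ is undefined, replace it by a fixed function with mean zero and variance one. The Lindeberg condition (i) is $L_n\xrightarrow{P}0$.

\begin{theorem}\label{main}
Assume \textbf{A1}, \textbf{A2} and \textbf{A4}--\textbf{A7}, and let $\epsilon>0$ satisfy $r_0+\epsilon\in\mathcal U$. Then
\[
T_n\equiv\widehat C_\sigma^{-1}\,\hd^{\hat\gamma}\sqrt m\,\big(\widehat\Psi_{3,n}(\hd)-\Psi(P_0)\big)\xrightarrow{d}\mathcal N(0,1)
\]
if and only if $L_n\xrightarrow{P}0$.
\end{theorem}

\paragraph{Confidence intervals.} When $L_n\xrightarrow{P}0$, the interval with endpoints
\[
\widehat\Psi_{3,n}(\hd)\pm q_{1-\alpha/2}\,\widehat C_\sigma\,\hd^{-\hat\gamma}m^{-1/2}
\]
has asymptotic coverage $1-\alpha$, where $q_{1-\alpha/2}$ is the standard normal quantile. Its width contains a factor $\widehat C^{-\hat\gamma}$ that is missing from the interval displayed by BvL.

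\begin{proof}[Proof of theorem \ref{main}]
By lemma \ref{fits}, $\hat r-r_0=o_P(1/\log n)$ and $\widehat C\xrightarrow{P}C_0$. Hence $\hd\sim_PC_0m^{-r_0-\epsilon}$ and $\hd^{\hat\gamma-\gamma}\xrightarrow{P}1$. By \textbf{A1} and \textbf{A6},
\begin{equation}\label{scale}
\widehat C_\sigma\hd^{-\hat\gamma}\sim_P\sigma(\hd)\sim_P\sigma_{2,n}(\hd).
\end{equation}

Next we bound the bias. By the mean value theorem and \textbf{A1},
\begin{equation}\label{doubling}
\delta^{\nu+1}\asymp|\sigma(2\delta)-\sigma(\delta)|=O(\delta^{-\gamma}).
\end{equation}
So $\nu+1\ge-\gamma$, that is, $r_0(\beta+\gamma)\ge1/2$. Integrating $b'$ from $0$ gives $b(\delta)\sim C_{b'}\delta^\beta/\beta$. Therefore
\begin{equation}\label{bias}
\frac{\sqrt m\,|b(\hd)|}{\sigma(\hd)}=O_P\big(m^{1/2-(r_0+\epsilon)(\beta+\gamma)}\big)=O_P\big(m^{-\epsilon(\beta+\gamma)}\big)=o_P(1).
\end{equation}
By \textbf{A7}, $\sqrt m\,R_{2,n}(\hd)/\sigma(\hd)=o_P(1)$ as well. Let $Z_n\equiv\sqrt m\,P_{3,n}u_n$, so that $EZ_n^2=1$. Then \eqref{onestep} and \eqref{scale} give
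\begin{equation}\label{linear}
T_n=Z_n+o_P(1).
\end{equation}

Given $\mathcal G_n$, the function $u_n$ is fixed and $S_3$ is an i.i.d. sample, so $E[e^{itZ_n}\mid\mathcal G_n]=(P_0e^{itu_n/\sqrt m})^m$. The inequality $|e^{ix}-1-ix+x^2/2|\le x^2\min(1,|x|)$ gives
\[
\Big|P_0e^{itu_n/\sqrt m}-\Big(1-\frac{t^2}{2m}\Big)\Big|\le\frac{t^2(1+|t|)}mL_n.
\]
Since $|z^m-w^m|\le m|z-w|$ on the closed unit disk, for $m\ge t^2$ we obtain
\[
\Big|Ee^{itZ_n}-\Big(1-\frac{t^2}{2m}\Big)^m\Big|\le t^2(1+|t|)\,EL_n.
\]
If $L_n\xrightarrow{P}0$, then $EL_n\to0$ because $L_n\le1$. Hence $Z_n$ and $T_n$ converge in distribution to $\mathcal N(0,1)$. The converse, which is not part of BvL's claim, is proved in the appendix.
\end{proof}

\paragraph{Case of diverging variance.} If $\gamma>0$, the middle term of \eqref{doubling} has exact order $\delta^{-\gamma}$. Then $\nu=-\gamma-1$ and $r_0=1/(2\beta+2\gamma)$, and l'H\^opital's rule gives $C_{\sigma'}=-\gamma C_\sigma$.

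\subsection{Near optimality in conditional mean squared error}

The same estimates measure the cost of undersmoothing. Fix $\delta_1>0$ so small that $b$ is continuous and has no zero on $(0,\delta_1]$. Let
\[
M_n\equiv\inf_{0<\delta\le\delta_1}\{\sigma^2(\delta)/m+b^2(\delta)\}.
\]

\begin{corollary}\label{mse}
Under the assumptions of theorem \ref{main}, whether or not $L_n\xrightarrow{P}0$,
\[
m^{-2\gamma\epsilon}\,\frac{E[(\widehat\Psi_{3,n}(\hd)-\Psi(P_0))^2\mid\mathcal G_n]}{M_n}\xrightarrow{P}\frac\beta{\beta+\gamma}.
\]
\end{corollary}

\begin{proof}
Put $v_n\equiv C_\sigma^2(C_0m^{-r_0})^{-2\gamma}/m$. By \eqref{onestep}, \eqref{scale}, \eqref{bias} and \textbf{A7}, the conditional expectation is
\[
\sigma_{2,n}^2(\hd)/m+\{b(\hd)+R_{2,n}(\hd)\}^2\sim_Pm^{2\gamma\epsilon}v_n.
\]
Since $M_n\to0$, the infimum is approached at levels that tend to zero. Hence
\[
M_n\sim\inf_{\delta>0}\{C_\sigma^2\delta^{-2\gamma}/m+(C_{b'}/\beta)^2\delta^{2\beta}\}.
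\]
For $\gamma=0$ this infimum is $v_n$. For $\gamma>0$ it is attained at $C_0m^{-r_0}$ and equals $(1+\gamma/\beta)v_n$.
\end{proof}

\section{Examples}

\subsection{Kernel smoothing}\label{kernel}

Suppose that $\gamma=1/2$ and $\sup|f_{2,\delta}|\le B/\delta$ for a constant $B$. This is the case in the density example if $K$ is bounded with compact support, and the density is continuous and positive at $0$. Under the assumptions of theorem \ref{main}, we then have $r_0=1/(2\beta+1)<1$ and
\[
L_n\le m^{-1/2}\sup|u_n|=O_P\big((m\hd)^{-1/2}\big).
\]
So the Lindeberg condition is automatic for $\epsilon<1-r_0$.

\subsection{A density that vanishes at the point of interest}\label{vanishing}

From now on $K$ is smooth, nonnegative, supported in $[-1/2,1/2]$, and integrates to one. Our counterexamples also satisfy the hypotheses of BvL that we have dropped. These are polynomial bounds on $b''$ and $\sigma''$, the clause $\sigma''_{1,n}\sim\sigma''$, and \textbf{A3}, which asks that $R_{1,n}=o_P(\sigma)$ along slow sequences.

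In the density example, $f_{i,\delta}=K_\delta-P_0K_\delta$ is not random and $R_\delta=0$. So \textbf{A2}--\textbf{A7} hold at all levels. Let $P_0$ have density $\frac35(|o|+o^2)$ on $[-1,1]$. For $\delta\le1$ and $j\ge1$,
\[
P_0K_\delta^j=\delta^{2-j}(A_j+B_j\delta),\qquad A_j\equiv\tfrac35\int|x|K^j(x)\,dx,\quad B_j\equiv\tfrac35\int x^2K^j(x)\,dx.
\]
Thus $b(\delta)=A_1\delta+B_1\delta^2$, $\sigma^2(\delta)=A_2+B_2\delta-b^2(\delta)$ and $V(\delta)\sim A_4\delta^{-2}$. So \textbf{A1} holds with $(\beta,\gamma,\nu,\eta)=(1,0,0,2)$, which even respects the printed constraint $\nu\ge0$.

Here $r_0=1$, and $\hd\sim_PC_0m^{-1-\epsilon}$ by lemma \ref{fits}. Given $\mathcal G_n$, the probability that some point of $S_3$ falls in the support of $K_{\hd}$ is at most $m\hd^2=o_P(1)$. Hence, with probability tending to one,
\[
\widehat\Psi_{3,n}(\hd)=P_{3,n}K_{\hd}=0=\Psi(P_0),
\]
and $T_n=0$. This holds for every $\epsilon>0$. BvL's theorem 1 and corollary 2 are therefore false without (i).

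\subsection{Data-dependent levels and separated pilots}

Let $P_0$ now have density $1-|o|$ on $[-1,1]$, and fix $0<\epsilon<2/3$. Then $P_0K^j_\delta=\delta^{1-j}(A_j-B_j\delta)$, where now $A_j\equiv\int K^j$ and $B_j\equiv\int|x|K^j(x)\,dx$. So \textbf{A1} holds with $(\beta,\gamma,\nu,\eta)=(1,1/2,-3/2,3)$, and $r_0=1/3$. Since $A_2\ge1$ and $B_1\le1/2$, we have $C_0=\{A_2/(2B_1^2)\}^{1/3}\ge2^{1/3}$. We modify this example in two ways.

\paragraph{Requirement (ii) cannot be dropped.} Let $\mu(P)$ be the mean of $P$. Let $\chi$ be smooth, equal to $1$ near $1$, and zero outside $(0.9,1.1)$. Use the approximating family
\[
\Psi_\delta(P)\equiv PK_\delta+\chi(\mu(P)/\delta).
\]
For each $P$, the new term vanishes for small $\delta$. It adds $\delta^{-1}\chi'(\mu(P)/\delta)(o-\mu(P))$ to the gradient. Take $\widehat P_{1,n}$ uniform on $[-1,1]$, which leaves \textbf{A1}--\textbf{A5} and $\hd$ unchanged. Give $\widehat P_{2,n}$ the density $(1+3\hd o)/2$ on $[-1,1]$, whose mean is $\hd$.

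For each fixed $r$, the ratio $\hd/m^{-r}$ tends in probability to $0$, $C_0$ or $\infty$. So the new terms vanish at $\delta=m^{-r}$ with probability tending to one, and \textbf{A6} and \textbf{A7} hold for every fixed $r$. At $\delta=\hd$ the centered gradient is unchanged, so $L_n\xrightarrow{P}0$ as in section \ref{kernel}. But $R_{2,n}(\hd)=1$, and the estimator is not even consistent.

\paragraph{Requirement (iii) cannot be dropped.} Use instead $\Psi_\delta(P)\equiv PK_{h(\delta)}$, where $h(e^{-t})\equiv\exp(-t+t^{-1/2}\sin t)$. As $h(\delta)\sim\delta$, $h'(\delta)\to1$ and $h''(\delta)=O(1/\delta)$, assumptions \textbf{A1}--\textbf{A7} hold with the same exponents. Take $d_1=d_3=e^{-t_n}$ and $d_2=e^{-t_n-\pi/2}$, with $t_n\in2\pi\mathbb N$ and $t_n\sim(a/2)\log n$.

Equations \eqref{sd} and \eqref{logs} were proved without separation. By \eqref{logs}, the slopes remain consistent and $\log\widehat C=o_P(\log n)$, so $\hd=m^{-1/3-\epsilon+o_P(1)}$. The bias is thus still negligible and $L_n\xrightarrow{P}0$. Consequently $\sqrt m(\widehat\Psi_{3,n}(\hd)-\Psi(P_0))/\sigma(\hd)\xrightarrow{d}\mathcal N(0,1)$.

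However, \eqref{sd} gives $\hat\sigma(d_j)=C_\sigma h(d_j)^{-1/2}\{1+O_P(n^{-c})\}$ for some $c>0$. Hence $\hat\gamma-1/2\sim_P-1/(\pi\sqrt{t_n})$, and
\[
\widehat C_\sigma\hd^{-\hat\gamma}/\sigma(\hd)\sim_P(d_3/\hd)^{\hat\gamma-1/2}\xrightarrow{P}0.
\]
It follows that $|T_n|\to\infty$ in probability.

\section{Discussion}

BvL's assumptions control the bias, the remainder and the standard error. This is enough for the expansion \eqref{linear} and for corollary \ref{mse}. They do not prevent the variance at the selected level from being carried by events too rare to appear in the sample. By theorem \ref{main}, that is the only remaining obstacle to normality.

As in BvL, the limits are taken at a fixed $P_0$, and the admissible range \eqref{a} for the pilots depends on unknown constants. We make no claim about their theorem 2, which concerns unconditional mean squared error, or about their theorem 3 on the cross-validated targeted estimator.

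\begin{thebibliography}{9}

\bibitem[Bertail et~al.(1999)]{BPR}
Bertail, P., Politis, D.~N. and Romano, J.~P. (1999). On subsampling estimators with unknown rate of convergence. \emph{J. Amer. Statist. Assoc.} 94, 569--579.

\bibitem[Bibaut and van~der Laan(2017)]{BvL}
Bibaut, A.~F. and van der Laan, M.~J. (2017). Data-adaptive smoothing for optimal-rate estimation of possibly non-regular parameters. arXiv:1706.07408.

\bibitem[Bulinski(2016)]{Bulinski}
Bulinski, A.~V. (2016). Conditional central limit theorem. \emph{Teor. Veroyatnost. i Primenen.} 61, 686--708.

\bibitem[Chernozhukov et~al.(2021)]{CNS}
Chernozhukov, V., Newey, W.~K. and Singh, R. (2021). A simple and general debiased machine learning theorem with finite sample guarantees. arXiv:2105.15197.

\bibitem[Feller(1935)]{Feller}
Feller, W. (1935). \"Uber den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 40, 521--559.

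\bibitem[Goldstein(2009)]{Goldstein}
Goldstein, L. (2009). A probabilistic proof of the Lindeberg--Feller central limit theorem. \emph{Amer. Math. Monthly} 116, 45--60.

\bibitem[Goldstein and Reinert(1997)]{GR}
Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7, 935--952.

\bibitem[Lindeberg(1922)]{Lindeberg}
Lindeberg, J.~W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.

\bibitem[Ma and Wang(2018)]{MW}
Ma, X. and Wang, J. (2018). Robust inference using inverse probability weighting. arXiv:1810.11397.

\end{thebibliography}

\section{Appendix}

We prove the necessity of the Lindeberg condition. Feller's converse does not apply directly, because only the unconditional law of $T_n$ is assumed to converge.

\begin{proof}[Proof of the converse in theorem \ref{main}]
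Suppose that $T_n\xrightarrow{d}Z\sim\mathcal N(0,1)$. By \eqref{linear}, $Z_n\xrightarrow{d}Z$. Write $Z_n=X_1+\dots+X_m$, where the $X_j$ are the values of $u_n/\sqrt m$ on $S_3$. Put $W_n\equiv Z_n-X_1$. Since $EX_1^2=1/m$, we also have $W_n\xrightarrow{d}Z$.

On an enlarged probability space, let $Y_n$ be independent of $W_n$ given $\mathcal G_n$, with conditional law $mx^2\Pr(X_1\in dx\mid\mathcal G_n)$. Then $EL_n=E\min(1,|Y_n|)$, so it suffices to show that $Y_n\xrightarrow{P}0$. Let $U$ be uniform on $[0,1]$ and independent of everything else.

Let $g$ have a continuous derivative with compact support. By symmetry, and because $E[X_1g(W_n)]=0$,
\begin{align*}
E[Z_ng(Z_n)]&=mE[X_1\{g(W_n+X_1)-g(W_n)\}]\\
&=mE[X_1^2g'(W_n+UX_1)]=Eg'(W_n+UY_n).
\end{align*}
The variables $Z_ng(Z_n)$ are bounded in $L_2$, so the left side tends to $E[Zg(Z)]=Eg'(Z)$. As $g'$ is an arbitrary continuous function with compact support, $W_n+UY_n\xrightarrow{d}Z$.

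The pairs $(W_n,UY_n)$ are therefore tight. Let $(W,Y)$ be a limit in distribution along a subsequence. Both $W$ and $W+Y$ are standard normal, so $EY^2<\infty$. For bounded continuous $\phi$, conditioning on $\mathcal G_n$ gives $E[W_n\phi(UY_n)]=0$. This passes to the limit because $EW_n^2\le1$, so $E[W\mid Y]=0$. Hence
\[
1=E(W+Y)^2=1+EY^2,
\]
and $Y=0$. Thus $UY_n\xrightarrow{P}0$. Finally, $\Pr(|Y_n|>2t)\le2\Pr(|UY_n|>t)\to0$ for every $t>0$.
\end{proof}

\end{document}
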